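# Which Fractions of Graphical Models Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the fraction of graphical models that have a given first-order property converges as the number of nodes $n$ grows. We consider labelled directed acyclic graphs (DAGs), chain graphs (CGs), DAG models represented by essential graphs, and LWF CG models represented by largest CGs, each counted uniformly. For each of these four classes we prove that (i) the fraction converges for every Boolean combination of $\exists^*\forall^*$ sentences, and the limit can be computed to any precision, (ii) for some $\exists^*\forall^*\exists^*$ sentence the fraction has lower limit 0 and upper limit 1, and no algorithm distinguishes limit 0 from limit 1 for sentences of this form, and (iii) for every fixed first-order sentence, the fractions for $n$ and $n+1$ nodes differ by at most $n^{-1/2+o(1)}$. Thus, one quantifier alternation guarantees a limit and two do not, although consecutive fractions always become close.

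## 1 INTRODUCTION

Much of what is known about the spaces of directed acyclic graph (DAG) models and chain graph (CG) models comes from tables of fractions. For instance, (Gillispie and Perlman 2002) enumerate the essential graphs (EGs) with up to 10 nodes and extrapolate the ratio of DAG models to DAGs. (Peña 2007) samples EGs and largest CGs (LCGs) to estimate, among other things, the fraction of EGs without undirected edges and the fraction of CG models that are undirected graph (UG) models. (Peña 2013) extends the tables for EGs to 31 nodes and asks for a proof of the asymptotic values that they suggest. (Schmid and Sly 2022) prove that the ratios of EGs to DAGs and of essential DAGs to DAGs have positive limits. They also prove that the number of edges of a random DAG that lie in no immorality converges in distribution.

A sample of models can be used to estimate the fraction with any property that we can test. It is thus natural to ask for which properties such a table has a limit at all. We study this question for first-order properties, i.e. those stated by quantifying over nodes. Examples are that an EG has no undirected edge, that a DAG has a single source, or that every two non-adjacent nodes have a common child.

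For UG models the answer is classical: every first-order fraction tends to 0 or 1 (Glebskii et al. 1969, Fagin 1976). The same holds for partial orders (Compton 1988). On the other hand, convergence fails for random graphs equipped with a linear order (Compton et al. 1987) and for random perfect graphs (Müller and Noy 2018). We know of no result of either kind for uniformly counted DAGs, CGs or their models.

We determine exactly how many quantifier alternations guarantee convergence in these four classes. With one alternation, the limit exists and is computable (Theorem 1). This extends the convergence results of (Schmid and Sly 2022) from particular statistics of DAGs to a whole language, and to CGs and both kinds of models. With two alternations, both existence and computability of the limit fail (Theorem 2). Finally, the difference between consecutive rows of a table tends to 0 for every first-order property (Theorem 3), so this behaviour does not imply that there is a limit.

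We borrow three ideas. Cutting a random DAG at its layers with one node is due to (McKay 1989) and is developed in (Schmid and Sly 2022). Coding finite structures in a small definable set, in order to refute convergence, goes back at least to (Compton et al. 1987) and is also used in (Müller and Noy 2018). The analogue of Theorem 3 for ordered graphs is due to (Shelah 1996), and our proof adapts the circuit argument of (Boppana and Spencer 1997). The main new step is Lemma 4, which transfers a witness for a sentence between two graphs of unrelated sizes.

Section 2 fixes the terminology. Sections 3 and 4 treat one and two alternations, respectively, and Section 5 discusses the results. The appendix contains the proofs that depend on the detailed distribution of a random DAG or CG.

## 2 PRELIMINARIES

Graphs have nodes $1,\ldots,n$ and at most one edge between two nodes. An edge is a line $x-y$ or an arrow $x\to y$. A CG has no cycle that can be traversed along lines and forward arrows using at least one arrow. A DAG is a CG without lines. The chain components of a CG are the connected components of its lines. A complex is an induced subgraph $x_1\to x_2-\cdots-x_{m-1}\leftarrow x_m$ with $m\geq 3$, and it is an immorality if $m=3$. We use the LWF interpretation, under which two CGs represent the same model iff they have the same adjacencies and complexes (Frydenberg 1990).

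Throughout, $\mathcal X$ is either the class of DAGs or the class of CGs. For $H\in\mathcal X$, let $[H]$ be its equivalence class in $\mathcal X$ and let $w(H)=1/|[H]|$. Let $H^*$ have the adjacencies of $H$, with an arrow $x\to y$ where all the members of $[H]$ have that arrow, and lines elsewhere. This is the EG of $H$ for DAGs and the LCG of $H$ for CGs. We write $H_A$ for the subgraph induced by $A$.

A sentence is built from $x\to y$, $x-y$ and $x=y$ with Boolean connectives and quantifiers over nodes. It is $\exists^*\forall^*$ if it has the form $\exists\bar x\,\forall\bar y\,\psi$ with $\psi$ free of quantifiers. Other prefixes are read in the same way.

The *four classes* are the DAGs, the CGs, the EGs and the LCGs. Given one of them, $f_n(\varphi)$ is the fraction of its members with $n$ nodes that satisfy $\varphi$. If $H$ is uniform over the members of $\mathcal X$ with $n$ nodes, then $f_n(\varphi)$ equals

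$$
P(H\models\varphi)\quad\text{for graphs},\qquad
\frac{E[w(H)\,\mathbf 1(H^*\models\varphi)]}{E[w(H)]}\quad\text{for models}. \tag{1}
$$

The spectrum of a first-order sentence $\theta$ over any finite relational vocabulary is the set of sizes of the finite structures that satisfy $\theta$. We use two known facts:

- It is undecidable whether the spectrum of $\theta$ is empty (Trakhtenbrot 1950).
- A set of positive integers is a spectrum if membership of $t$ can be decided in time polynomial in $t$ (Jones and Selman 1974).

The first *layer* of a CG is the union of its chain components without parents. The next layer is the first layer of what remains after deleting it, and so on. Equivalently, an ordered partition of the nodes is the partition into layers iff (i) lines stay within layers, (ii) arrows go to later layers, and (iii) every chain component outside the first layer has a parent in the preceding layer. A *pivot* is a node that forms a layer by itself.

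The quantities in (1) are invariant under isomorphism. From now on, we therefore rename the nodes of the random graph $H$ so that the layers occupy consecutive *positions* in $1,\ldots,n$, keeping the order of the labels within each layer. A renamed graph with layer sizes $h_1,h_2,\ldots$ has probability proportional to $1/\prod_j h_j!$. In particular, given the layers, the arrows between non-consecutive layers are decided by independent fair coins, independently of all the other edges.

An *interval* is a set of consecutive positions. The *depth* of a position $v$ is $\min(v,n+1-v)$, and the depth of a set is the largest depth of its members. Logarithms have base 2. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences and may be taken rational.

## 3 FRACTIONS WITH ONE ALTERNATION

We show that, with high probability, the truth of an $\exists^*\forall^*$ sentence is decided by the first and last few nodes of $H$. We start with three properties of $H$. The first two are proven in the appendix.

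A *pattern* over a set of positions $S$ is a graph $F\in\mathcal X$ on new nodes, together with a specification of which nodes of $F$ are adjacent to which members of $S$. Let $I$ be an interval disjoint from $S$. A *copy* of the pattern in $I$ is a union of consecutive layers that is contained in $I$ and induces $F$, with the specified adjacencies to $S$. The edges between a copy and $S$ are necessarily arrows from the smaller position to the larger one. The empty pattern always has a copy.

**Lemma 1** *Let $s\geq1$. Fix an interval $I$ of length $b$, a set $S$ of at most $s$ positions outside $I$, and a pattern over $S$ with at most $s$ nodes. The probability that the pattern has no copy in $I$ is at most $C\exp(-b\,2^{-Cs^2})$.*

Two graphs *agree to depth $M$* if matching their first $M$ positions and their last $M$ positions, in order, gives an isomorphism of the induced subgraphs that also preserves whether two nodes share a layer.

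**Lemma 2** *If $n,n'\geq m\geq 10M$, then the random graphs $H$ and $H'$ with $n$ and $n'$ nodes can be coupled so that they agree to depth $M$ with probability at least $1-Ce^{-cm}$.*

We call $H$ *$\ell$-rigid* if every edge with an endpoint larger than $\ell$ belongs to a complex.

**Lemma 3** *The graph $H$ is $\ell$-rigid with probability at least $1-Ce^{-c\ell}$. If it is, then $H^*$ differs from $H$ only within the first $\ell$ positions. Furthermore, for every union $A$ of initial layers that contains these positions, $w(H)=w(H_A)$ and $H^*$ is obtained by replacing $H_A$ with $(H_A)^*$. Finally, $E[w(H)]\geq c$ for all $n$.*

**Proof:** Fix $u<v$. Some interval of at least $(v-2)/2$ positions precedes $v$ and avoids $u$. Consider the pattern over $\{u,v\}$ with two non-adjacent nodes $a$ and $a'$, where $a$ is adjacent only to $u$ and $a'$ only to $v$. By Lemma 1, it has a copy in that interval except with probability $Ce^{-cv}$.

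Suppose that it has one. If $u\to v$, then $u\to v\leftarrow a'$ is a complex. If $u-v$, then the copy precedes the common layer of $u$ and $v$, so $a\to u-v\leftarrow a'$ is a complex. Summing over $u<v$ and $v>\ell$ gives the probability bound.

Let $H$ be $\ell$-rigid. The members of $[H]$ share all their complexes, so they differ only within the first $\ell$ positions, and their restrictions to $A$ belong to $[H_A]$. Conversely, replace $H_A$ with any member of $[H_A]$. All the edges between $A$ and the other nodes are arrows leaving $A$, so the result is in $\mathcal X$. For the same reason, a complex with an inner node in $A$ lies entirely in $A$. The other complexes use no edge within $A$. Hence, the result is in $[H]$. This proves the claims about $w(H)$ and $H^*$.

It also shows that $w(H)\geq3^{-\ell^2}$ for $\ell$-rigid $H$. Choosing a constant $\ell$ with $Ce^{-c\ell}\leq1/2$ gives the last claim. □

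Fix $k\geq 1$ and an increasing function $g$ on the positive integers with $g(s)\geq s$. We call $H$ *$g$-rich* if the following holds for all $s\geq1$, all intervals $I$ with $|I|\geq g(s)$, and all sets $S$ of at most $s$ positions outside $I$:

> If $I\cup S$ has depth at most $(k+2)|I|$, then every pattern over $S$ with at most $s$ nodes has a copy in $I$.

Because of the restriction on depth, the number of cases with $|I|=b$ is bounded independently of $n$. By Lemma 1, the probability that $H$ is not $g$-rich is at most

$$
\sum_{s\geq1}\ \sum_{b\geq g(s)}\big(2(k+2)b+1\big)^{s+1}\,8^{s^2}\,C\exp(-b\,2^{-Cs^2}). \tag{2}
$$

Given $\delta>0$, we can thus choose a computable $g$ such that the inner sum is at most $\delta2^{-s}$. Then, for every $n$, $H$ is $g$-rich with probability at least $1-\delta$.

**Lemma 4** *From $k$, $g$ and $\ell_0\geq g(1)$ one can compute an integer $M$ with the following property. Let $H,H'\in\mathcal X$ have more than $2M$ nodes each, be $g$-rich and $\ell_0$-rigid, and agree to depth $M$. Then, $w(H)=w(H')$. Moreover, $H$ and $H'$ satisfy the same $\exists^*\forall^*$ sentences with at most $k$ quantifiers of each kind, and so do $H^*$ and $H'^*$.*

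**Proof:** Given $\ell$, define

$$
d_0=2\ell,\qquad d_{j+1}=d_j+g(2d_j+k),\qquad \Lambda(\ell)=2\ell+g(2d_k+k).
$$

Let $\ell_{i+1}=\Lambda(\ell_i)$ and $M=\ell_{k+1}$. Suppose that $H\models\forall\bar y\,\psi(\bar x,\bar y)$, and let $X$ be the set of nodes in $\bar x$. We will embed some initial and final layers of $H'$ into $H$ so that the image contains $X$. The preimage of $\bar x$ will be a witness in $H'$.

*Step 1: Splitting $H$.* Since $|X|\leq k$, there is an $i\in\{0,\ldots,k\}$ such that no member of $X$ has depth in $(\ell_i,\ell_{i+1}]$. Let $\ell=\ell_i$, and use the numbers $d_j$ that correspond to this $\ell$. Let $D$ be the union of the layers of $H$ that contain a node of depth at most $\ell$. By richness, the interval $(\ell,2\ell]$ and its mirror image contain pivots. So $D$ has depth at most $2\ell$.

Call the maximal intervals that avoid $D\cup X$ *gaps*. There are at most $k+1$ of them. The first and the last have length at least

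$$
\Lambda(\ell)-2\ell=g(2d_k+k)\geq4\ell+k. \tag{3}
$$

Let $J$ be a longest gap. A gap to the left of $J$ is a *record* if it is longer than all the gaps to its left. The *cluster* $X_I$ of such a record $I$ consists of the members of $X$ between $I$ and the next record on that side, or between $I$ and $J$ if there is none. Records and clusters to the right of $J$ are defined symmetrically.

There are at most $k$ records, and their clusters partition $X\setminus D$. The records and $J$ satisfy the bound (3). Moreover:

- For a record $I$, the set $I\cup X_I$ has depth at most $2\ell+k+k|I|\leq(k+2)|I|$. The reason is that no gap between a member of $X_I$ and the corresponding end of $H$ is longer than $I$.
- Every position has depth at most $4\ell+k+(k+1)|J|\leq(k+2)|J|$.

Richness therefore applies to the records and to $J$. In particular, each of them contains a pivot, so nodes on opposite sides of it lie in different layers.

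*Step 2: Building the embedding.* We process the records by increasing length, breaking ties arbitrarily. On each side, this order goes from the outside towards $J$. After $j$ records, we maintain a set $D'$ of nodes of $H'$ and an isomorphism $\eta$ from $H'_{D'}$ onto an induced subgraph of $H$ such that:

- $D'$ has depth at most $d_j$. It consists of a union of initial layers, its left part, and a union of final layers, its right part.
- $\eta(D')$ consists of $D$, the clusters of the processed records, and some nodes of these records.
- $\eta$ maps the left part to the left of $J$, and the right part to the right of $J$.

For $j=0$, we take the set that corresponds to $D$ under the agreement to depth $M$.

Let $I$ be the next record. By symmetry, assume that it lies to the left of $J$. Let $b=g(2d_j+k)$. The subgraph induced by $X_I$, with its adjacencies to $\eta(D')$, defines through $\eta$ a pattern over $D'$. The $b$ positions that follow the left part of $D'$ avoid the right part and have depth at most $2b$. As $H'$ is rich, they contain a copy $X'$ of the pattern.

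Extend $\eta$ by mapping $X'$ onto $X_I$. This preserves the types and directions of the edges, because $I$ separates $X_I$ from the image of the left part, and $J$ separates it from the image of the right part.

Let $Y$ consist of the layers of $H'$ between the left part of $D'$ and $X'$. The subgraph induced by $Y$, with its adjacencies to $D'\cup X'$, defines a pattern over $S=\eta(D')\cup X_I$. Both $Y$ and $S$ have at most $b$ members, and $|I|\geq g(b)$ by (3), since $b\leq d_k$. No processed record is longer than $I$, so $I\cup S$ has depth at most $(k+2)|I|$. As $H$ is rich, the pattern has a copy in $I$.

Extend $\eta$ by mapping $Y$ onto this copy. Directions are again preserved, since the copy follows the image of the left part and precedes the rest of $S$. Adding $Y\cup X'$ to $D'$ restores the three conditions with $d_{j+1}=d_j+b$.

*Step 3: Checking the witness.* At the end, $X\subseteq\eta(D')$. Let $\bar x'=\eta^{-1}(\bar x)$, and let $\bar y'$ be any tuple of at most $k$ nodes of $H'$. Its members outside $D'$ lie between the left and the right part, and they define a pattern over $\eta(D')$. By (3) and richness, this pattern has a copy in $J$. So $\eta$ extends to an isomorphism of induced subgraphs whose domain contains $\bar y'$. Since $H\models\psi(\bar x,\eta(\bar y'))$, we get $H'\models\psi(\bar x',\bar y')$. Thus, $H'$ satisfies the sentence. The converse follows by exchanging $H$ and $H'$.

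*Step 4: Passing to models.* Apply Lemma 3 with $A$ equal to the left part of $D$. It gives $w(H)=w(H')$, and shows that $H^*$ and $H'^*$ coincide on the first $\ell_0$ positions. Their other edges are those of $H$ and $H'$. The construction above works for any set $X$ of at most $k$ nodes, and all its maps are injective and fix the first $\ell_0$ positions. They are therefore also isomorphisms between induced subgraphs of $H'^*$ and $H^*$, and Step 3 applies to these graphs too. □

### 3.1 RESULTS

**Theorem 1** *In each of the four classes, $f_n(\varphi)$ converges for every Boolean combination $\varphi$ of $\exists^*\forall^*$ sentences. There is an algorithm that, given such a $\varphi$ and a rational $\varepsilon>0$, returns the limit with error at most $\varepsilon$.*

**Proof:** Let $k$ bound the number of quantifiers in the sentences that make up $\varphi$, and let $\delta>0$ be rational. Choose $g$ from (2). Choose $\ell_0\geq g(1)$ so that $\ell_0$-rigidity fails with probability at most $\delta$. Take $M$ from Lemma 4, and then $m\geq10M$ so that the error in Lemma 2 is at most $\delta$.

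For all $n,n'\geq m$, the coupled graphs satisfy the hypotheses of Lemma 4 with probability at least $1-5\delta$. Hence, the probability and the two expectations in (1) each change by at most $5\delta$ between $n$ and $n'$. As $E[w(H)]\geq c$, we obtain $|f_n(\varphi)-f_{n'}(\varphi)|\leq C\delta$.

The sequence is thus a Cauchy sequence. Since $m$ is computable from $\varphi$ and $\delta$, the limit can be approximated by taking $\delta=\varepsilon/C$ and enumerating the graphs with $m$ nodes. □

For example, an EG represents a single DAG iff it has no line, and an LCG represents a UG model iff it has no arrow. Both are universal sentences. Having at least $j$ edges that lie in no immorality is $\exists^*\forall^*$. Having a single source and having a complete moral graph are $\forall^*\exists^*$ properties of DAGs. Theorem 1 gives limits for all of these and for their Boolean combinations.

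## 4 FRACTIONS WITH TWO ALTERNATIONS

Arrows let us define a small set of nodes without quantifiers, namely

$$
Z(a,a')=\{z: a\to z\to a'\}.
$$

We use such sets for two purposes. First, we code a finite structure. Second, we certify that this structure is not too small compared with $n$.

Let $\theta$ be a first-order sentence over a finite relational vocabulary. We may assume that it is $\forall^*\exists^*$. Indeed, we can introduce a new relation symbol for each subformula, with an axiom that defines it from the symbols for its immediate subformulas. These axioms are $\forall^*\exists^*$, and the spectrum does not change. We may also assume that negations apply only to atoms. Let $r\geq1$ bound the arities.

We use sets $U,P_1,\ldots,P_r$, and two sets $Q_R^+$ and $Q_R^-$ for each relation symbol $R$. Each has the form $Z(a,e)$, where $e$ is a common parameter and each set has its own parameter $a$. For $R$ of arity $j$, let $R^\pm(x_1,\ldots,x_j)$ be the existential formula

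$$
\exists z\in Q_R^\pm\ \ \exists y_1\in P_1\cdots\exists y_j\in P_j\ \bigwedge_{i\leq j}(x_i\to y_i\to z).
$$

Let $\theta'$ be the conjunction of the following statements:

- $U$ is not empty.
- For each $R$ and each tuple from $U$, exactly one of $R^+$ and $R^-$ holds.
- $\theta$ holds when its quantifiers are restricted to $U$, its positive literals $R$ are replaced by $R^+$, and its negative literals $\neg R$ by $R^-$.

This is a $\forall^*\exists^*$ formula in the parameters. Whenever it holds in any graph, $|U|$ is in the spectrum of $\theta$.

Conversely, a structure of size $t$ that satisfies $\theta$ gives a DAG $F$ with $O(t^r)$ nodes, as follows. Let $U$ be its universe. Let each $P_i$ be a duplicate of $U$, with an arrow from each element to its duplicate. For each $R$ and each tuple $(x_1,\ldots,x_j)$, add a node whose parents are the duplicates of the $x_i$ in the respective $P_i$. Put this node in $Q_R^+$ if $R$ holds of the tuple, and in $Q_R^-$ otherwise. Finally, add the parameters, with arrows from each $a$ to the members of its set and from all these members to $e$.

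If $H$ contains a copy of $F$, then $\theta'$ holds in $H$ with $|U|=t$. The reason is that a copy consists of consecutive layers, so every $z$ with $a\to z\to e$ belongs to it.

We now turn to the certificate. The *trace* of a node on a set is its set of neighbours in that set. A set $Z$ is *shattered* if each of its subsets is the trace of a node outside $Z$. Let $\varphi_\theta$ state that there are parameters satisfying $\theta'$, and two more parameters defining a set $Z=Z(a_0,a_1)$, such that:

- (a) Distinct members of $Z$ have distinct traces on $U$.
- (b) There are $v\notin Z$ and $z\in Z$ such that no node outside $Z$ has a trace on $Z$ that differs from that of $v$ exactly at $z$.

Condition (a) is $\forall\forall\exists$ and condition (b) is $\exists\exists\forall\exists$. So $\varphi_\theta$ can be written as an $\exists^*\forall^*\exists^*$ sentence. Note that (a) implies $|Z|\leq2^{|U|}$. Note also that (b) holds iff $Z$ is not shattered, because $a_0\notin Z$ and any subset of $Z$ can be reached from any other by changing one element at a time.

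**Lemma 5** *Fix $\theta$ and let $\lambda=\log\log n$. In each of the four classes, (i) $f_n(\varphi_\theta)\to0$ along the $n$ for which the spectrum of $\theta$ misses $[\lambda/3,n]$, and (ii) $f_n(\varphi_\theta)\to1$ along the $n$ for which it meets $[5\lambda,\lambda^2]$.*

**Proof:** By (1) and Lemma 3, it suffices to decide the sentence in both $H$ and $H^*$ with probability $1-o(1)$. Let $s=\lfloor(\log n)^{1/3}\rfloor$, so that $2^{Cs^2}=n^{o(1)}$.

(i) Every set of at most $s$ positions avoids an interval of length at least $(n-s)/(s+1)$. Apply Lemma 1 to the patterns with one node. The probability that some such set is not shattered is at most $(n+1)^s2^sC\exp(-n^{1-o(1)})=o(1)$.

Suppose that all these sets are shattered. This then holds in $H^*$ too, which has the same adjacencies. Any witness for $\varphi_\theta$ must have $2^{|U|}\geq|Z|>(\log n)^{1/3}$. So $|U|$ is a member of the spectrum in $[\lambda/3,n]$, and there is none.

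(ii) Take $t\in[5\lambda,\lambda^2]$ in the spectrum. The corresponding DAG $F$ has at most $s$ nodes for large $n$. Let $q=\lceil\log n\rceil+1$, $a_0=\lceil n/2\rceil$ and $a_1=a_0+q^2+1$. Split the positions between $a_0$ and $a_1$ into $q$ intervals of length $q$. By Lemmas 1 and 3, the following all hold with probability $1-o(1)$:

- $H$ is $\lfloor n/6\rfloor$-rigid.
- There is a copy of $F$ in $(n/6,n/3]$ and a pivot in $(n/3,n/2)$.
- Each of the $q$ intervals contains a member of $Z=Z(a_0,a_1)$.

The copy satisfies $\theta'$. Since $2^{|Z|}\geq 2^q>n$, the set $Z$ is not shattered, which gives (b).

For (a), condition only on the layers and on the edges within the first $n/3$ positions. These determine whether the second event holds and, if it does, let us select a copy of $F$. Owing to the pivot, the arrows from $U$ to the positions between $a_0$ and $a_1$ are still independent fair coins. Two of these positions have the same trace on $U$ with total probability at most $q^42^{-t}=o(1)$.

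Thus, $H\models\varphi_\theta$ with probability $1-o(1)$. By rigidity, the edges at all the positions beyond $n/6$ are the same in $H^*$, so the same witness works there. □

### 4.1 RESULTS

**Theorem 2** *(i) There is an $\exists^*\forall^*\exists^*$ sentence $\varphi$ such that, in each of the four classes, $\liminf_n f_n(\varphi)=0$ and $\limsup_n f_n(\varphi)=1$. (ii) In each of the four classes, no algorithm distinguishes the $\exists^*\forall^*\exists^*$ sentences whose fraction is 0 for all $n$ from those whose fraction tends to 1.*

**Proof:** (i) Let $t_0=1$ and $t_{j+1}=2^{t_j}$. The set $\{t_{4j}:j\geq1\}$ is the spectrum of some $\theta$ by (Jones and Selman 1974). Take $\varphi=\varphi_\theta$. For $n=t_{4j+3}$, we have $t_{4j}<\lambda/3$ and $n<t_{4j+4}$, so Lemma 5(i) applies. For the $n$ with $\lambda=\lfloor t_{4j}/5\rfloor$, Lemma 5(ii) applies.

(ii) Given $\theta$, quantify the parameters of $\theta'$ existentially. If the spectrum of $\theta$ is empty, no graph satisfies the resulting sentence. Otherwise, fix one DAG $F$ as above. With probability $1-o(1)$, $H$ is $\lfloor n/6\rfloor$-rigid and has a copy of $F$ in $(n/6,n/3]$, so the fraction tends to 1. An algorithm that distinguished the two cases would contradict (Trakhtenbrot 1950). □

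Since Theorem 1 covers both prefixes with one alternation, the number of alternations in Theorem 2 is the smallest possible. The next result, proven in the appendix, shows that a fraction that oscillates must do so gradually.

**Theorem 3** *For every first-order sentence $\varphi$ there is a constant $d$ such that, in each of the four classes,*

$$
|f_{n+1}(\varphi)-f_n(\varphi)|=O\big((\log n)^d/\sqrt n\big),
$$

*where the implied constant depends on $\varphi$.*

## 5 DISCUSSION

We have shown that, for uniformly counted DAGs, CGs and their models, (i) properties with one quantifier alternation have computable limiting fractions, (ii) properties with two alternations need not have a limit, and (iii) consecutive fractions approach each other for all first-order properties. For someone who reads tables like those in (Peña 2007), the form of the property can thus guarantee a limit, whereas vanishing differences between neighbouring rows cannot.

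The failure is caused by the directions of the edges. The proof of Lemma 5(i) shows that, with probability tending to 1, all the sets of any fixed size are shattered. These are the extension axioms of (Fagin 1976). Hence, a sentence that only mentions adjacency has the same limit, 0 or 1, in all four classes as it has for UGs.

Our results are asymptotic. The number of nodes that our algorithm enumerates is far too large for practical use, and the sentence in Theorem 2 is constructed for the purpose. We have not determined the true rate of convergence in Theorem 1, nor whether the bound in Theorem 3 can be improved to $n^{-1+o(1)}$. Other interpretations of CGs are also left open.

## APPENDIX

We first describe the distribution of $H$. Suppose that $H$ has a pivot, and cut $1,\ldots,n$ after each pivot. We call the first *piece* the *head*, the possibly empty piece after the last pivot the *tail*, and the other pieces *blocks*. The *shape* of a piece records the subgraph that it induces, with its nodes in order. For a block or the tail, it also records which nodes are children of the preceding pivot. A pair of positions is *free* if no shape records it.

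Pairs in the same layer or in consecutive layers are never free. So, by the characterization of layers in Section 2, a head shape, any sequence of block shapes and a tail shape can be combined with any choice of forward arrows on the free pairs.

Give a renamed graph the weight $2^{-\binom n2}/\prod_j h_j!$, which is proportional to its probability. Give a shape $\sigma$ the weight $W(\sigma)=2^{-\nu}/\prod_j h_j!$, where $\nu$ is the number of pairs that it records and the product runs over its layers. The total weight of the graphs with a given sequence of shapes is then the product of the weights of the shapes.

The shapes with layer sizes $h_1,\ldots,h_t$ have total weight $\prod_{j=1}^t K(h_{j-1},h_j)$, where $h_0=\infty$ for a head, $h_0=1$ otherwise, and

$$
K(a,b)=\frac{1}{b!\,2^{\binom b2}}\sum_{G}\ \prod_{Q}\big(1-2^{-a|Q|}\big).
$$

Here, $G$ runs over all the UGs on $b$ nodes in the case of CGs, and is the edgeless graph in the case of DAGs. The product runs over the connected components $Q$ of $G$, and accounts for each of them having a parent in the preceding layer. The same formula with $h_0=\infty$ gives the weight of the graphs without pivots.

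Let $z_0=1.7$ for DAGs and $z_0=1.1$ for CGs. We have $K(a,b)\leq K(\infty,b)$ and

$$
\sum_{b\geq2}K(\infty,b)z_0^b<0.91.
$$

Indeed, this sum is $\sum_{b\geq 2}1.7^b/(b!\,2^{\binom b2})<0.84$ for DAGs, and $e^{1.1}-2.1$ for CGs. Hence, the generating functions by size of the weights of heads, blocks, tails and graphs without pivots all converge at $z_0$.

Let $B(z)$ be the generating function for blocks. Counting only the blocks with layer sizes $(1)$ or $(2,1)$ for DAGs, and $(1)$ or $(2,\ldots,2,1)$ for CGs, we get respectively

$$
B(z_0)\geq\frac{z_0}2+\frac{3z_0^3}{64}>1.08,\qquad
B(z_0)\geq\frac{z_0}2+\frac{3z_0^3/16}{1-3z_0^2/8}>1.006 .
$$

So $B(\rho)=1$ for some $0<\rho<z_0$. Then, $p(\sigma)=W(\sigma)\rho^{|\sigma|}$ is a probability distribution on block shapes. Normalizing $W(\sigma)\rho^{|\sigma|}$ gives distributions on head shapes and on tail shapes. Under all three, the probability of a size of at least $b$ is at most $Ce^{-cb}$.

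Consider the following *unconditioned experiment*. Draw independently a head $\alpha$, blocks $\beta_1,\beta_2,\ldots$, a tail $\tau$, and a fair coin for each pair of positions. Let $\mathcal R_n$ be the event that

$$
|\alpha|+|\beta_1|+\cdots+|\beta_N|+|\tau|=n
$$

for some $N\geq0$. On this event, assemble a graph from these pieces, using the coins on the free pairs. By the product formula, this graph given $\mathcal R_n$ is distributed as $H$ given that $H$ has a pivot.

Let $u_j$ be the probability that some partial sum of the block sizes equals $j$. Then, $\sum_j u_jz^j=1/(1-B(\rho z))$. The denominator is analytic in a disc of radius larger than 1. Since blocks of size 1 have positive probability, its only zero in the closed unit disc is a simple zero at 1. Therefore, for some $u>0$,

$$
u_j=u+O(e^{-cj}),\qquad P(\mathcal R_n)=E\big[u_{n-|\alpha|-|\tau|}\big]=u+O(e^{-cn}), \tag{4}
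$$

where $u_j=0$ for $j<0$. As $P(\mathcal R_n)>0$ for all $n\geq1$, we have $P(\mathcal R_n)\geq c$.

The graphs with a pivot thus have total weight at least $c\rho^{-n}$, while those without have total weight at most $Cz_0^{-n}$. So $H$ has a pivot except with probability $Ce^{-cn}$. Consequently, an event of probability at most $\delta$ in the unconditioned experiment has probability at most $C\delta+Ce^{-cn}$ for $H$.

**Proof of Lemma 1:** We work in the unconditioned experiment, laying out $\alpha,\beta_1,\beta_2,\ldots$ from position 1. If $j$ given consecutive positions contain no pivot, then they lie in one piece. Summing over the position where that piece starts bounds the probability of this by $Ce^{-cj}$.

Combine this with a Chernoff bound for the sum of the block sizes. For a small constant $c_0>0$, the following hold except with probability $Ce^{-cb}$: (i) the first quarter of $I$ contains a pivot, (ii) the $\lfloor c_0b\rfloor$ blocks after the first such pivot lie in the first half of $I$, and (iii) $|\tau|\leq b/2$. On $\mathcal R_n$, these blocks then belong to the assembled graph.

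Let $F$ be the graph of the pattern. List it by layers, append a node that is a child of all its nodes, and make all these nodes children of the preceding pivot. Cutting after the pivots gives a string $\omega$ of at most $s+1$ block shapes. Its probability is at least

$$
\min(1,\rho)^{s+1}\,2^{-\binom{s+2}2}/s!\ \geq\ 2^{-Cs^2}.
$$

Form as many disjoint groups of $s+1$ consecutive blocks as possible from the $\lfloor c_0b\rfloor$ blocks. The groups begin with $\omega$ independently of each other.

Suppose that (i)-(iii) hold and that a group begins with $\omega$. All the pairs between $S$ and the nodes that stand for $F$ are free, because the group and its preceding pivot lie in $I$. These nodes form a copy provided that at most $2s^2$ coins take prescribed values, namely those for the pairs with $S$ and for the free pairs within $F$. Different groups use different coins.

The probability of having no copy is therefore at most

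$$
Ce^{-cb}+\big(1-2^{-Cs^2-2s^2}\big)^{\lfloor\lfloor c_0b\rfloor/(s+1)\rfloor}.
$$

Transferring this bound to $H$, using $b\leq n$ and enlarging $C$, proves the lemma. □

**Proof of Lemma 2:** Let $\mathbf e$ list the shapes in the shortest initial string of pieces with at least $M$ nodes, and in the shortest final string of pieces with at least $M$ nodes. By Lemma 1, the interval $(M,m/4]$ and its mirror image contain pivots except with probability $Ce^{-cm}$. In that case, the total size $|\mathbf e|$ is at most $m/2$.

Fix a value of $\mathbf e$ with $|\mathbf e|\leq m/2$, and let $p(\mathbf e)$ be the product of the probabilities of its shapes. The pieces in the middle can be any blocks of total size $n-|\mathbf e|$. Given that $H$ has a pivot, the probability of this value is thus

$$
p(\mathbf e)\,u_{n-|\mathbf e|}/P(\mathcal R_n)=p(\mathbf e)\big(1+O(e^{-cm})\big)
$$

by (4). The same holds for $n'$. So the two lists can be coupled to be equal except with probability $Ce^{-cm}$. The middle is not empty, so the same pairs among the listed nodes are free in both graphs. We use the same coins for them. □

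For the last proof, we need the following result from (Boppana 1997). Let a function on $\{0,1\}^m$ be computed by a circuit of size $L$ and fixed depth $d$, with AND and OR gates of unbounded fan-in. Then, its value changes along at most $2^m\,O((\log L)^{d-1})$ edges of the cube.

**Proof of Theorem 3:** We use $\ell=\lceil(\log n)^2\rceil$ for both $n$ and $n+1$. Let $A$ be the shortest initial string of pieces with at least $\ell$ nodes. Call a block *trivial* if it has one node. There is one trivial shape, and it has probability $p_1=\rho/2$.

The *outline* of $H$ consists of $H_A$, the list of the shapes of the non-trivial blocks after $A$, and the shape of the tail. For $n$ nodes, the outline determines the number $N$ of blocks after $A$ and the number $T$ of trivial ones among them. For $n+1$ nodes, the same outline gives $N+1$ and $T+1$. Given the outline, the trivial blocks are interleaved uniformly with the others.

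Call an outline *typical* if $|A|\leq2\ell$, $N\geq cn$ and $|T-p_1N|\leq\sqrt n\log n$. In the unconditioned experiment, the blocks after $A$ are independent with distribution $p$. By the exponential tails and Hoeffding's inequality, with a union bound over $N\leq n$, the outline of $H$ is typical with probability $1-O(1/n)$.

By (4), the ratio of the probabilities of a typical outline for $n+1$ and for $n$ nodes is

$$
p_1\frac{\binom{N+1}{T+1}}{\binom NT}\big(1+O(e^{-cn})\big)
=p_1\frac{N+1}{T+1}\big(1+O(e^{-cn})\big)=1+O\Big(\frac{\log n}{\sqrt n}\Big).
$$

So the two distributions of the outline are at total variation distance $O(\log n/\sqrt n)$.

Let $\hat H=H$ when we count graphs. When we count models, let $\hat H$ be $H$ with $H_A$ replaced by $(H_A)^*$. In the latter case, Lemma 3 gives $\hat H=H^*$ and $w(H)=w(H_A)$ with probability $1-O(1/n)$. Note that $w(H_A)$ is determined by the outline. By (1) and $E[w(H)]\geq c$, it remains to compare the probabilities of $\hat H\models\varphi$ for $n$ and $n+1$ nodes, given a typical outline.

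Interleave $2T+1$ trivial blocks uniformly with the non-trivial ones, and toss a coin for each pair of nodes. For $x\in\{0,1\}^{2T+1}$, keep the $i$-th trivial block iff $x_i=1$. Assemble the remaining pieces into a graph $\hat H_x$. The outline decides its edges within $A$, the shapes decide the other pairs that they record, and the coins decide the rest. If $x$ is uniform among the vectors with $T$ ones, then $\hat H_x$ has the conditional distribution of $\hat H$ for $n$ nodes. With $T+1$ ones, it has that for $n+1$ nodes.

Now fix the interleaving and the coins. Whether a node is present is a constant or a variable $x_i$. Whether a given pivot immediately precedes a given piece is a conjunction of literals. So each atomic formula is computed by a circuit of bounded depth and size $O(n)$. Replacing quantifiers by gates, we see that the truth of $\varphi$ in $\hat H_x$ is computed by a circuit whose size is polynomial in $n$ and whose depth $d$ depends only on $\varphi$.

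By (Boppana 1997), this truth value changes along $2^{2T}O((\log n)^d)$ edges of the cube. The number of edges between the levels $T$ and $T+1$ is

$$
(T+1)\binom{2T+1}{T}\geq c\,2^{2T}\sqrt n .
$$

The endpoints of a uniformly chosen such edge are uniform in their levels. Hence, the probabilities of $\varphi$ on the two levels differ by $O((\log n)^d/\sqrt n)$. Averaging over the interleaving and the coins completes the proof. □

## References

Boppana, R. B.: The Average Sensitivity of Bounded-Depth Circuits. Information Processing Letters 63 (1997) 257-261.

Boppana, R. B. and Spencer, J.: Smoothness Laws for Random Ordered Graphs. In Logic and Random Structures, DIMACS Series 33 (1997) 15-32.

Compton, K. J.: The Computational Complexity of Asymptotic Problems I: Partial Orders. Information and Computation 78 (1988) 108-123.

Compton, K. J., Henson, C. W. and Shelah, S.: Nonconvergence, Undecidability, and Intractability in Asymptotic Problems. Annals of Pure and Applied Logic 36 (1987) 207-224.

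Fagin, R.: Probabilities on Finite Models. Journal of Symbolic Logic 41 (1976) 50-58.

Frydenberg, M.: The Chain Graph Markov Property. Scandinavian Journal of Statistics 17 (1990) 333-353.

Gillispie, S. B. and Perlman, M. D.: The Size Distribution for Markov Equivalence Classes of Acyclic Digraph Models. Artificial Intelligence 141 (2002) 137-155.

Glebskii, Y. V., Kogan, D. I., Liogon'kii, M. I. and Talanov, V. A.: Range and Degree of Realizability of Formulas in the Restricted Predicate Calculus. Cybernetics 5 (1969) 142-154.

Jones, N. D. and Selman, A. L.: Turing Machines and the Spectra of First-Order Formulas. Journal of Symbolic Logic 39 (1974) 139-150.

McKay, B. D.: On the Shape of a Random Acyclic Digraph. Mathematical Proceedings of the Cambridge Philosophical Society 106 (1989) 459-465.

Müller, T. and Noy, M.: The First Order Convergence Law Fails for Random Perfect Graphs. Random Structures and Algorithms 53 (2018). arXiv:1711.10975.

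Peña, J. M.: Approximate Counting of Graphical Models Via MCMC. In Proceedings of the Eleventh International Conference on Artificial Intelligence and Statistics (2007) 355-362.

Peña, J. M.: Approximate Counting of Graphical Models Via MCMC Revisited. arXiv:1301.7189 (2013).

Schmid, D. and Sly, A.: On the Number and Size of Markov Equivalence Classes of Random Directed Acyclic Graphs. arXiv:2209.04395 (2022).

Shelah, S.: On the Very Weak 0-1 Law for Random Graphs with Orders. Journal of Logic and Computation 6 (1996) 137-159.

Trakhtenbrot, B. A.: The Impossibility of an Algorithm for the Decision Problem on Finite Classes. Doklady Akademii Nauk SSSR 70 (1950) 569-572.
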